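\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Optimal Number of Rows for the Restricted Isometry Property:\\
The Sharp Constant from Polylogarithmic to Sublinear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Q^*(k,N,\eta)$ be the least number of rows of a real matrix with $N$ columns that preserves the squared norm of every $k$-sparse vector up to a factor $1\pm\eta$.
For fixed $\eta\in(0,1)$ and $(\log N)^{C}\leq k=o(N)$, where $C$ is an absolute constant, we prove that $Q^*=(1+o(1))\,k\log(N/k)/\psi(\eta)$ for an explicit function $\psi(\eta)=\eta^2/4+O(\eta^4)$.
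Gaussian matrices attain this bound, so in this range no matrix improves on them even by a constant factor.
The proof uses a discrete stochastic localization process, driven by the columns of the matrix, to find a badly distorted sparse vector.
We also show that $Q^*=\Theta(\min\{N,\eta^{-2}k\log(eN/k)\})$ whenever $\eta\leq 1/2$ and $\max\{2,\log(1/\eta)\}\leq k\leq N$.
\end{abstract}

\section{Introduction}

We say that $\Phi\in\R^{Q\times N}$ has the $(k,\eta)$-restricted isometry property, or is $(k,\eta)$-RIP, if
\[
\left|\|\Phi x\|_2^2-\|x\|_2^2\right|\leq\eta\|x\|_2^2
\]
whenever $x$ has at most $k$ nonzero entries.
The definition is due to Cand\`es and Tao~\cite{CT05}.
In compressed sensing each row is a measurement, so the basic quantity is the least number of rows $Q^*(k,N,\eta)$ for which such a matrix exists.

Random matrices give $Q^*=O(\eta^{-2}k\log(eN/k))$~\cite{BDDW08}, and for constant $\eta$ this is the right order~\cite{FPRU10}.
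Rao~\cite{R23} reaches the same order with few random bits.
There, as is usual, the number of rows is called optimal when it is optimal up to a factor depending on $\eta$.
This leaves open whether a well-designed matrix can beat a random one by a constant factor, or by a factor that grows as $\eta\to0$.

The best lower bounds we know of that track $\eta$ are due to Nelson and Nguyen~\cite{NN13}, in part building on Krahmer and Ward~\cite{KW11}.
In suitable ranges of the parameters they have the form
\[
\Omega\left(\frac{k\log(N/k)}{\eta\log(1/\eta)}\right)
\qquad\text{and}\qquad
\Omega\left(\frac{k}{\eta^{2}\log(1/\eta)}\right).
\]
Leading constants have been studied for Gaussian matrices.
Blanchard, Cartis and Tanner~\cite{BCT11} give upper bounds on their restricted isometry constants, and Cai, Jiang and Li~\cite{CJL21} give asymptotics when $k$ grows slowly.
More is known about Johnson--Lindenstrauss embeddings.
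Larsen and Nelson~\cite{LN17} proved a lower bound of the optimal order, and Burr, Gao and Knoll~\cite{BGK18} found the leading constant for the distributional version.
The latter lower bound tests the matrix on a random dense vector, about which the restricted isometry property promises nothing.

We determine the leading constant for arbitrary matrices.
All logarithms are natural.
Define
\[
h(\lambda)=\lambda-1-\log\lambda,
\qquad
\psi(\eta)=\frac12\,h\left(\frac{1-\eta}{2\eta}\log\frac{1+\eta}{1-\eta}\right)=\frac{\eta^2}{4}+O(\eta^4)\quad(\eta\to0).
\]

\begin{theorem}\label{thm:main}
Fix $\eta_0<1$.
Let $k$, $N$ and $0<\eta\leq\eta_0$ vary so that
\begin{equation}\label{eq:regime}
N/k\to\infty,\qquad \log(1/\eta)=o(\log(N/k)),\qquad k\geq\left(\eta^{-1}\log(N/k)\right)^{60}.
\end{equation}
Then
\[
Q^*(k,N,\eta)=(1+o(1))\,\frac{k\log(N/k)}{\psi(\eta)}.
\]
A suitably scaled Gaussian matrix attains this bound with probability $1-o(1)$.
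\end{theorem}

For fixed $\eta$, the conditions hold whenever $(\log N)^{61}\leq k=o(N)$.
We have not optimized the exponent.
The upper bound is the usual union bound; the new statement is that no matrix does better.
For example, the $(2s,\eta)$-RIP with $\eta<1/\sqrt2$ guarantees that $\ell_1$ minimization recovers $s$-sparse vectors~\cite{CZ14}.
In the above range, every matrix meeting this condition has at least $(10.73-o(1))\,s\log(N/s)$ rows.

Outside the range~\eqref{eq:regime} we do not determine the constant.
A separate and shorter argument gives the order of magnitude unless $k$ is very small.

\begin{theorem}\label{thm:order}
There is an absolute constant $c>0$ such that for all $2\leq k\leq N$ and $0<\eta\leq1/2$,
\[
Q^*(k,N,\eta)\geq c\min\left\{N,\ \frac{k\log(eN/k)}{\eta^2}\cdot\min\left\{1,\frac{k}{\log(1/\eta)}\right\}\right\}.
\]
If also $k\geq\log(1/\eta)$, then $Q^*(k,N,\eta)=\Theta(\min\{N,\eta^{-2}k\log(eN/k)\})$.
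\end{theorem}

The factor $k/\log(1/\eta)$ cannot be dropped.
When $Q$ is a power of $4$, there are more than $Q^2/2$ unit vectors in $\R^Q$ with pairwise inner products at most $Q^{-1/2}$ in absolute value~\cite{CCKS97}.
They form a $(k,k/\sqrt Q)$-RIP matrix, which meets the lower bound up to a constant for $2\leq k\leq\log Q$.

To prove Theorem~\ref{thm:main}, we pick $k$ signed columns one after another.
Each choice has about $\log(N/k)$ units of entropy to spend, and we spend them on correlating the new column with the earlier ones.
If the columns were Gaussian, shifting the mean of a column by a vector $w$ would cost $Q\|w\|_2^2/2$ units.
At that price, a greedy choice with unequal coefficients meets the union bound exactly (Lemma~\ref{lem:triangular}).
Unequal coefficients play a similar role in sparse regression codes with a Gaussian dictionary~\cite{VST14}.

The main step is to show that the price is no higher for an arbitrary RIP matrix (Lemma~\ref{lem:main}).
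We keep a distribution for each future column, and tilt it slightly whenever a column is drawn.
This is a discrete form of Eldan's stochastic localization~\cite{E13,CE22} in which the driving noise consists of columns of $\Phi$.
As in Lee and Vempala~\cite{LV17}, we control the second moment matrices in the Hilbert--Schmidt norm.
Here it is the restricted isometry property itself that keeps them nearly constant.

\section{Preliminaries}

For a matrix $M$, we write $\|M\|_2$ for the operator norm and $\|M\|_{S_2}$ for the Hilbert--Schmidt norm.
The columns of $\Phi$ are $\phi_1,\ldots,\phi_N$.
A \emph{signed column} is a pair $b=(\pm,i)$, and we put $e_b=\pm e_i$ and $\phi_b=\Phi e_b$.
If $\Phi$ is $(k,\eta)$-RIP with $\eta<1$, then $Q\geq k$ and $\|\phi_b\|_2^2\leq2$.

The function $h$ is convex, with minimum $h(1)=0$.
We have
\begin{equation}\label{eq:psi}
2\psi(\eta)=\max_{1-\eta\leq\alpha\leq1+\eta}\ \min\left\{h\left(\frac{1-\eta}{\alpha}\right),h\left(\frac{1+\eta}{\alpha}\right)\right\}.
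\end{equation}
Indeed, the first term increases with $\alpha$, the second decreases, and they agree at $\alpha_\eta=2\eta/\log\frac{1+\eta}{1-\eta}$.
The ratio $\psi(\eta)/\eta^2$ extends to a positive continuous function on $[0,1)$.

The upper bounds in both theorems come from the following standard argument (see~\cite{BDDW08}).

\begin{lemma}\label{lem:gauss}
Let $0<\eps<1/2$ and $\eta'=(1-2\eps)\eta$.
A $Q\times N$ matrix with independent centered Gaussian entries of variance $\alpha_{\eta'}/Q$ fails to be $(k,\eta)$-RIP with probability at most
\[
2\left(\frac{3eN}{\eps k}\right)^k\exp(-Q\psi(\eta')).
\]
\end{lemma}
\begin{proof}
For a unit vector $x$, the variable $Q\|\Phi x\|_2^2/\alpha_{\eta'}$ is chi-squared with $Q$ degrees of freedom.
The Chernoff bound and Eq.~\eqref{eq:psi} give $\Pr[|\|\Phi x\|_2^2-1|>\eta']\leq2\exp(-Q\psi(\eta'))$.
For each of the at most $(eN/k)^k$ supports, take an $\eps$-net of the unit sphere of size at most $(3/\eps)^k$.
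A symmetric matrix $M$ satisfies $(1-2\eps)\|M\|_2\leq\max|x^TMx|$, with the maximum over such a net.
A union bound finishes the proof.
\end{proof}

The next lemma says that few columns can align with any one direction.

\begin{lemma}\label{lem:spread}
Let $\Phi$ be $(k,\eta)$-RIP with $\eta<1$.
\begin{enumerate}
\item[(a)] If $\pi$ is a nonnegative weighting of the signed columns, with total weight at most $1$ and each weight at most $1/k$, then
\[
\Big\|\sum_b\pi(b)\phi_b\phi_b^T\Big\|_2\leq\frac4k
\qquad\text{and}\qquad
\Big\|\sum_b\pi(b)\phi_b\Big\|_2^2\leq\frac4k.
\]
\item[(b)] If $u>0$ and $2\|w\|_2^2/u^2\leq k$, then at most $4\|w\|_2^2/u^2$ signed columns satisfy $|\langle w,\phi_b\rangle|>u$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|S|\leq k$ we have $\|\sum_{i\in S}\phi_i\phi_i^T\|_2\leq2$.
Let $p_i=\pi(+,i)+\pi(-,i)$.
The vector $kp/2$ lies in $[0,1]^N$ and has sum at most $k$, so it is a convex combination of indicators of such sets $S$.
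This gives the first bound in (a), and the second follows by Cauchy--Schwarz.
For (b), the sum of $\langle w,\phi_i\rangle^2$ over any $k$ or fewer columns is at most $2\|w\|_2^2\leq ku^2$.
Hence fewer than $k$ columns exceed the threshold, and so at most $2\|w\|_2^2/u^2$ do.
\end{proof}

We also need to discard columns of large leverage, in the spirit of outlier removal~\cite{DV04}.
For nonempty $X\subseteq[N]$, let $\Sigma_X=|X|^{-1}\sum_{i\in X}\phi_i\phi_i^T$.

\begin{lemma}\label{lem:outliers}
Let $0<\eps,\gamma<1$.
Suppose $\|\phi_i\|_2^2\leq2$ for all $i$, and $N(\gamma/3)^{2/\eps}\geq4/\eps$.
Then there is $X\subseteq[N]$ with $|X|\geq N(\gamma/3)^{2/\eps}$ such that $A=(\Sigma_X+(\gamma/Q)I)^{-1}$ satisfies
\[
\phi_i^TA\phi_i\leq(1+\eps)Q\qquad\text{for all } i\in X.
\]
\end{lemma}
\begin{proof}
Choose $X$ minimizing $f(X)=\log\det(\Sigma_X+(\gamma/Q)I)-\frac{\eps}{2}Q\log|X|$, and let $n=|X|$.
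The determinant always lies between $(\gamma/Q)^Q$ and $(3/Q)^Q$, the latter by the AM--GM inequality.
Thus $f(X)\leq f([N])$ gives the bound on $n$.
For $i\in X$,
\[
\Sigma_{X\setminus\{i\}}+\frac{\gamma}{Q}I\preceq\frac{n}{n-1}\left(A^{-1}-\frac1n\phi_i\phi_i^T\right).
\]
Taking determinants,
\[
0\leq f(X\setminus\{i\})-f(X)\leq\frac{(1+\eps/2)Q}{n-1}-\frac{\phi_i^TA\phi_i}{n}.
\]
The claim follows since $n\geq4/\eps$.
\end{proof}

\section{Proof of the Main Theorem}

Throughout this section the parameters vary as in Theorem~\ref{thm:main}.
Put
\[
\ell=\log(N/k),\qquad L=\ell/\eta,
\]
so that $L\to\infty$, $\log L=o(\ell)$ and $k\geq L^{60}$.
Let $\mathcal U(s,T)$ be the set of strictly upper triangular $T\times T$ matrices whose columns have squared norm at most $s/T$.
The main lemma shows that an RIP matrix must be as badly conditioned as $I+\Theta$ for each such matrix $\Theta$, provided $s$ is within the entropy budget.

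\begin{lemma}\label{lem:main}
Fix $0<\eps<1/10$ and an integer $T\geq2$.
Let $\Phi\in\R^{Q\times N}$ be $(k,\eta)$-RIP with $Q\leq kL^2$.
Let $s>0$ satisfy $s=O(\eta^2)$ and
\begin{equation}\label{eq:budget}
sQ\leq2(1-7\eps)k\ell.
\end{equation}
Then there is $\alpha\in[1-\eta,1+\eta]$ such that, uniformly over $\Theta\in\mathcal U(s,T)$ and unit vectors $x\in\R^T$,
\[
\left|\alpha\|(I+\Theta)x\|_2^2-1\right|\leq(1+o(1))\eta.
\]
\end{lemma}
\begin{proof}
We take $L$ large.
Implied constants may depend on $\eps$, $T$, $\eta_0$ and the constant in $s=O(\eta^2)$.
Set
\[
\gamma=1/L,\qquad\delta=L^{-25},\qquad\rho=\delta^4/k,\qquad q=\lfloor k/T\rfloor.
\]
Take $X$ and $A$ from Lemma~\ref{lem:outliers}, and let $\mathcal X$ be the set of the $n=2|X|$ signed columns from $X$.
Then
\begin{equation}\label{eq:basic}
\|A\|_2\leq kL^3,\qquad \log(n\rho)\geq\ell-O(\log L)\geq(1-\eps)\ell.
\end{equation}
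Let $\alpha=\tr\Sigma_X$ and $\Sigma=(1-\gamma)\Sigma_X$.
Note that $\alpha\in[1-\eta,1+\eta]$ does not depend on $\Theta$ or $x$.

For $a,b\in\mathcal X$, let $W_{ab}=\phi_a^TA\phi_b$ if this has absolute value at most $\delta k$, and let $W_{ab}=0$ otherwise.
By Lemma~\ref{lem:spread}(b) with $w=A\phi_a$, the second case occurs for at most $8L^6\delta^{-2}$ values of $b$.
So for any weights $0\leq\pi(b)\leq\rho$,
\begin{equation}\label{eq:trunc}
\sum_b\pi(b)\left|W_{ab}-\phi_a^TA\phi_b\right|\leq8L^6\delta^{-2}\cdot\rho\cdot2kL^3\leq\delta.
\end{equation}

\medskip\noindent\emph{The process.}
We maintain weightings $\mu_1,\ldots,\mu_T$ of $\mathcal X$, with every weight initially $(1-\gamma)/n$.
Call $b$ \emph{active} for $\mu_j$ if $\mu_j(b)\leq\rho$ and the total weight $\mu_j(\mathcal X)$ is at most $1-\gamma/2$.
There are $T$ rounds of $q$ steps each.
A step of round $i$ is as follows.
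\begin{enumerate}
\item Draw $a$ according to $\mu_i$. With the leftover probability $1-\mu_i(\mathcal X)$, let $a$ be a dummy symbol, for which $e_a$, $\phi_a$ and all $W_{ab}$ are zero.
\item For each $j>i$ and each $b$ that is active for $\mu_j$ at the start of the step, multiply $\mu_j(b)$ by
\[
1+\frac{\Theta_{ij}}{q}\left(W_{ab}-\E_aW_{ab}\right).
\]
\end{enumerate}
Here $\E_a$ is the expectation over the current draw, given the past.
Each multiplier is $1+O(\delta)$.
Hence the weights stay positive and at most $2\rho$, and the totals stay below $1$.
So the process is well defined, and Lemma~\ref{lem:spread}(a) applies to every $\mu_j$ at all times.
Each $\mu_j(b)$ is a martingale.
Once $b$ is inactive, it stays inactive and its weight is frozen.
All of $\mu_i$ is constant from the start of round $i$.

Let
\[
m_j=\sum_b\mu_j(b)\phi_b,\qquad S_j=\sum_b\mu_j(b)\phi_b\phi_b^T.
\]
These are martingales starting at $0$ and $\Sigma$.
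Consider a step of round $i$ and an index $j>i$.
Let $\pi$ be the restriction of $\mu_j$ to its active elements, and let $B=AS_iA$, so that $\|B\|_2\leq4kL^6$.
For $F(b)$ equal to $1$, $\phi_b$ or $\phi_b\phi_b^T$, define
\[
U_F(a)=\sum_b\pi(b)\,(\phi_a^TA\phi_b)\,F(b).
\]
By Eq.~\eqref{eq:trunc}, the increment of $\sum_b\mu_j(b)F(b)$ in this step is
\begin{equation}\label{eq:increment}
\frac{\Theta_{ij}}{q}\left(\widetilde U_F(a)-\E_a\widetilde U_F(a)\right),
\qquad\text{where }\|\widetilde U_F(a)-U_F(a)\|\leq2\delta
\end{equation}
in the appropriate Euclidean norm.
The squares of the coefficients $\Theta_{ij}/q$, summed over all steps, total at most $s/(qT)=O(1/k)$.

\medskip\noindent\emph{The second moments barely move.}
For $F(b)=\phi_b\phi_b^T$,
\[
\E_a\|U_F(a)\|_{S_2}^2=\sum_{b,b'}\pi(b)\pi(b')\langle\phi_b,\phi_{b'}\rangle^2\,\phi_b^TB\phi_{b'}.
\]
Fix $b$ and consider the sum over $b'$.
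By Lemma~\ref{lem:spread}(b), only $O(\delta^{-2})$ terms have $|\langle\phi_b,\phi_{b'}\rangle|>\delta$, and they contribute $O(\delta^{-2}\rho\|B\|_2)=O(\delta^2L^6)$.
By Lemma~\ref{lem:spread}(a), the others contribute at most
\[
\delta\Big(\sum_{b'}\pi(b')\langle\phi_b,\phi_{b'}\rangle^2\Big)^{1/2}\Big(\sum_{b'}\pi(b')\langle B\phi_b,\phi_{b'}\rangle^2\Big)^{1/2}\leq\frac{8\delta\|B\|_2}{k}=O(\delta L^6).
\]
Martingale increments are orthogonal, so at every time
\begin{equation}\label{eq:second}
\E\|S_j-\Sigma\|_{S_2}^2=O(\delta L^6/k).
\end{equation}

\medskip\noindent\emph{Little weight becomes inactive.}
We claim that at every time
\begin{equation}\label{eq:inactive}
\E\,\mu_j(\{b: b\text{ is inactive for }\mu_j\})=O(\delta L^{18}).
\end{equation}
The inactive weight never decreases, so it suffices to prove this at the end of the process.

For $F=1$ and $\bar m=\sum_b\pi(b)\phi_b$, we have $\E_aU_F(a)^2=\bar m^TB\bar m=O(L^6)$.
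So the final value of $\mu_j(\mathcal X)$ has mean $1-\gamma$ and variance $O(L^6/k)$.
It exceeds $1-\gamma/2$ with probability $O(L^8/k)=O(\delta)$.

It remains to bound the weight of those $b$ with $\mu_j(b)>\rho$ at the end.
Call $b$ \emph{typical} if the final matrices $S_i$ satisfy $|\phi_b^TA(S_i-\Sigma)A\phi_b|\leq\eps Q$ for all $i<j$.
For every matrix $M$, Lemma~\ref{lem:spread}(a) gives
\[
\sum_b\mu_j(b)(\phi_b^TM\phi_b)^2\leq2\sum_b\mu_j(b)\|M\phi_b\|_2^2\leq\frac8k\|M\|_{S_2}^2.
\]
Apply this with $M=A(S_i-\Sigma)A$, and use Eq.~\eqref{eq:second} and $Q\geq k$.
The expected weight of the elements that are not typical is at most
\[
\sum_{i<j}\frac{8\|A\|_2^4\,\E\|S_i-\Sigma\|_{S_2}^2}{k\eps^2Q^2}=O(\delta L^{18}).
\]

Now fix $b$.
In a step of round $i<j$, the weight $\mu_j(b)$ is multiplied by $1+Y$, where $\E_aY=0$, $|Y|=O(\delta)$ and
\[
\E_aY^2\leq\frac{\Theta_{ij}^2}{q^2}\,\E_aW_{ab}^2\leq\frac{\Theta_{ij}^2}{q^2}\,\phi_b^TAS_iA\phi_b.
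\]
The last expression is known before the step.
Let $V_b$ be its sum over all steps, and let $R_b$ be the ratio of the final to the initial value of $\mu_j(b)$.
By Taylor's theorem,
\[
(1+Y)^{1+\eps}\leq1+(1+\eps)Y+\tfrac12\eps(1+2\eps)Y^2.
\]
Taking conditional expectations one step at a time gives
\begin{equation}\label{eq:super}
\E\left[R_b^{1+\eps}\exp\left(-\tfrac12\eps(1+2\eps)V_b\right)\right]\leq1.
\end{equation}
Since $A\Sigma A\preceq A$, Lemma~\ref{lem:outliers} shows that a typical $b$ has $\phi_b^TAS_iA\phi_b\leq(1+2\eps)Q$ for all $i<j$.
For such $b$, Eq.~\eqref{eq:budget} and $qT=(1-o(1))k$ give
\[
\tfrac12(1+2\eps)V_b\leq(1+2\eps)^2\frac{sQ}{2qT}\leq(1-2\eps)\ell.
\]
If $\mu_j(b)>\rho$, then $R_b\geq n\rho\geq e^{(1-\eps)\ell}$ by Eq.~\eqref{eq:basic}.
So Eq.~\eqref{eq:super} implies
\[
\E\left[R_b\cdot\mathbf 1\{b\text{ is typical and }\mu_j(b)>\rho\}\right]\leq e^{-\eps^2\ell}\leq\delta.
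\]
Multiplying by $(1-\gamma)/n$ and summing over $b$ completes the proof of Eq.~\eqref{eq:inactive}.

\medskip\noindent\emph{The means follow the drawn columns.}
For $F(b)=\phi_b$ we have $U_F(a)=(S_j-D)A\phi_a$.
Here $S_j$ is taken just before the step, and $D$ is the part of $S_j$ that comes from inactive elements.
Thus
\[
U_F(a)-\phi_a=(S_j-\Sigma-D)A\phi_a-(I-\Sigma A)\phi_a.
\]
We have $\|D\|_{S_2}^2\leq\|D\|_2\tr D\leq(4/k)\tr D$, and $\tr D$ is at most twice the inactive weight.
By Eqs.~\eqref{eq:second} and~\eqref{eq:inactive}, the first term has expected squared norm at most
\[
4kL^6\,\E\|S_j-\Sigma-D\|_{S_2}^2=O(\delta L^{24})=O(\gamma).
\]
For the second term, write $I-\Sigma A=\gamma\Sigma_XA+(\gamma/Q)A$.
Here $\|\Sigma_XA\|_2\leq1$, and since $(\gamma/Q)A\preceq I$,
\[
\|(\gamma/Q)A\phi_a\|_2^2\leq(\gamma/Q)\,\phi_a^TA\phi_a\leq2\gamma.
\]
We conclude that $\E\|\widetilde U_F(a)-\phi_a\|_2^2=O(\gamma)$ in every step.

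From now on $m_i$ denotes the final value, which equals $\E_a\phi_a$ throughout round $i$.
Let $a_{i,1},\ldots,a_{i,q}$ be the draws of round $i$, and put
\[
\zeta_i=\frac1{\sqrt q}\sum_{t=1}^q(\phi_{a_{i,t}}-m_i).
\]
Sum Eq.~\eqref{eq:increment} over all steps.
The errors made by replacing $\widetilde U_F(a)$ with $\phi_a$ are martingale increments, so
\begin{equation}\label{eq:means}
\sqrt q\,m_j=\sum_{i<j}\Theta_{ij}\zeta_i+r_j,\qquad\E\|r_j\|_2^2=O(\gamma s)=o(\eta^2).
\end{equation}
The $\zeta_i$ are also martingale increments.
Hence $\E\langle\zeta_i,\zeta_j\rangle=0$ for $i\neq j$, and
\begin{equation}\label{eq:zeta}
\E\|\zeta_i\|_2^2=\E\tr S_i-\E\|m_i\|_2^2=(1-\gamma)\alpha+O(1/k).
\end{equation}

\medskip\noindent\emph{The sparse vector.}
Define
\[
y=\frac1{\sqrt q}\sum_{j=1}^Tx_j\sum_{t=1}^qe_{a_{j,t}}.
\]
This vector is always $k$-sparse.
Each draw is the dummy symbol with probability exactly $\gamma$, and two given draws use the same column with probability at most $4\rho$.
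Therefore
\[
\E\|y\|_2^2=1-\gamma+O(k\rho)=1-\gamma+o(\eta).
\]
Let $z=(I+\Theta)x$.
By Eq.~\eqref{eq:means},
\[
\Phi y=\sum_jx_j(\zeta_j+\sqrt q\,m_j)=\sum_iz_i\zeta_i+\sum_jx_jr_j.
\]
Since $\|z\|_2=O(1)$ and $1/k=o(\eta)$, Eqs.~\eqref{eq:means} and~\eqref{eq:zeta} give
\[
\E\|\Phi y\|_2^2=(1-\gamma)\alpha\|z\|_2^2+o(\eta).
\]
The restricted isometry property implies $\left|\E\|\Phi y\|_2^2-\E\|y\|_2^2\right|\leq\eta\,\E\|y\|_2^2$.
Dividing by $1-\gamma$ proves the lemma.
\end{proof}

We next choose $\Theta$ greedily.
This is where the chi-squared rate function $h$ appears in the lower bound.

\begin{lemma}\label{lem:triangular}
Let $s>0$, $T\geq2$ and $0<\lambda_-\leq1\leq\lambda_+$.
Suppose that $\lambda_-\leq\|(I+\Theta)x\|_2^2\leq\lambda_+$ for all $\Theta\in\mathcal U(s,T)$ and all unit vectors $x$.
Then
\[
\left(1-\frac1T\right)s\leq\min\{h(\lambda_-),h(\lambda_+)\}+\sqrt{\frac{s\lambda_+}{T}}\cdot\frac{\lambda_+-\lambda_-}{\lambda_-}.
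\]
\end{lemma}
\begin{proof}
Let $c=\sqrt{s/T}$.
We build $\Theta$ and $x$ one coordinate at a time, starting from $\Theta=(0)$, $x=(1)$ and $\lambda_1=1$.
Suppose we have a $j\times j$ matrix $\Theta$ and a unit vector $x$ for which $z=(I+\Theta)x$ has squared norm $\lambda_j$.
Append to $\Theta$ the column $cz/\|z\|_2$ and then a zero row.
The new matrix $I+\Theta$ maps $(\beta_1x,\beta_2)$ to a vector of squared norm
\[
\left(\beta_1\sqrt{\lambda_j}+\beta_2c\right)^2+\beta_2^2.
\]
The eigenvalues $\lambda$ of this quadratic form in $(\beta_1,\beta_2)$ are the solutions of
\begin{equation}\label{eq:recursion}
(\lambda-\lambda_j)(\lambda-1)=c^2\lambda.
\end{equation}
One is larger than both $\lambda_j$ and $1$, and the other is positive and smaller than both.
Let $\lambda_{j+1}$ be one of them, and take $(\beta_1,\beta_2)$ to be a corresponding unit eigenvector.

Choose the larger root every time, or the smaller root every time.
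In both cases $\lambda_1,\ldots,\lambda_T$ is monotone, and so lies in $[\lambda_-,\lambda_+]$.
As $h'(\lambda)=(\lambda-1)/\lambda$ and $|\lambda_{j+1}-\lambda_j|\leq|\lambda_{j+1}-1|$, Eq.~\eqref{eq:recursion} gives
\[
(\lambda_{j+1}-\lambda_j)h'(\lambda_{j+1})=c^2,\qquad|\lambda_{j+1}-\lambda_j|\leq c\sqrt{\lambda_+}.
\]
By convexity,
\[
h(\lambda_{j+1})-h(\lambda_j)\geq(\lambda_{j+1}-\lambda_j)h'(\lambda_j)\geq c^2-c\sqrt{\lambda_+}\,\left|h'(\lambda_{j+1})-h'(\lambda_j)\right|.
\]
Summing over $j$, we get $h(\lambda_T)\geq(T-1)c^2-c\sqrt{\lambda_+}\,|h'(\lambda_T)|$.
Finally, $|h'(\lambda_T)|\leq(\lambda_+-\lambda_-)/\lambda_-$, and $h(\lambda_T)$ is at most $h(\lambda_+)$ in the first case and at most $h(\lambda_-)$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, apply Lemma~\ref{lem:gauss} with $\eps=1/\ell$.
Then $\psi(\eta')=(1-o(1))\psi(\eta)$ and $\log(3eN/(\eps k))=(1+o(1))\ell$.
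So some $Q=(1+o(1))k\ell/\psi(\eta)$ makes the failure probability $o(1)$.

For the lower bound, fix $0<\eps<1/10$.
Suppose that along some sequence of parameters satisfying Eq.~\eqref{eq:regime} there are $(k,\eta)$-RIP matrices with
\[
Q\leq(1-8\eps)\frac{k\ell}{\psi(\eta)}.
\]
Since $\psi(\eta)=\Theta(\eta^2)$, we eventually have $Q\leq kL^2$.
The value $s=2(1+\eps)\psi(\eta)$ is $O(\eta^2)$ and satisfies Eq.~\eqref{eq:budget}.

Fix $T$.
By Lemma~\ref{lem:main}, there is $\tilde\eta=(1+o(1))\eta$ with $\tilde\eta\geq\eta$ such that the hypothesis of Lemma~\ref{lem:triangular} holds for $\lambda_\pm=(1\pm\tilde\eta)/\alpha$.
By Eq.~\eqref{eq:psi}, $\min\{h(\lambda_-),h(\lambda_+)\}\leq2\psi(\tilde\eta)$.
Hence
\[
\left(1-\frac1T\right)(1+\eps)\psi(\eta)\leq\psi(\tilde\eta)+O\left(\frac{\eta^2}{\sqrt T}\right),
\]
where the implied constant depends only on $\eta_0$.
Dividing by $\psi(\eta)$ and passing to the limit gives $(1-1/T)(1+\eps)\leq1+O(T^{-1/2})$.
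This is false for large $T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:order}}

We first show that the inner products between columns have subgaussian tails, by the counting argument of K\H{o}v\'ari, S\'os and Tur\'an~\cite{KST54}.
We then compare with Welch's bound~\cite{W74}: the Gram matrix $G$ of any $N$ vectors in $\R^Q$ satisfies
\begin{equation}\label{eq:welch}
\sum_{a,b}G_{ab}^{2t}\geq\binom{Q+t-1}{t}^{-1}\Big(\sum_aG_{aa}^t\Big)^2
\end{equation}
for every integer $t\geq1$.
Entrywise powers are used in the same way by Alon~\cite{A09}, whose bound corresponds to $k=2$.

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The upper bound follows from the identity matrix and from Lemma~\ref{lem:gauss} with $\eps=1/4$.
For the lower bound, let $\Phi$ be $(k,\eta)$-RIP and let $G=\Phi^T\Phi$.
In this proof put $\ell=\log(eN/k)$ and $m=\lfloor k/2\rfloor$, so that $\log(N/m)\geq\ell/2$.
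All implied constants are absolute.
If $x$ and $y$ are unit vectors with disjoint supports, each of size at most $m$, then
\begin{equation}\label{eq:disjoint}
|x^TGy|=|x^T(G-I)y|\leq\eta.
\end{equation}

In each row of $G$, set to zero the diagonal entry and the $m$ off-diagonal entries of largest absolute value.
Let $Z$ be the absolute value of a uniformly random entry of the resulting matrix.
By Eq.~\eqref{eq:disjoint}, the squares of those $m$ entries sum to at most $\eta^2$.
Hence $Z\leq\eta/\sqrt m$, and for every integer $t\geq1$,
\begin{equation}\label{eq:removed}
\frac1{N^2}\sum_{a,b}G_{ab}^{2t}\leq\E Z^{2t}+\frac{4^t}{N}.
\end{equation}

Let $\eta/m\leq u\leq\eta/\sqrt m$ and $r=\lceil\eta^2/(mu^2)\rceil$, so that $r\leq m$ and $r\leq2\eta^2/(mu^2)$.
Let $d_b$ be the number of $a\neq b$ with $|G_{ab}|>u$.
Fix $r$ distinct indices $a_i$ and signs $\sigma_i$.
Fewer than $m$ other indices $b$ satisfy $\sigma_iG_{a_ib}>u$ for all $i$.
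Otherwise two flat unit vectors would have $x^TGy>u\sqrt{rm}\geq\eta$, contradicting Eq.~\eqref{eq:disjoint}.
Double counting gives
\[
\sum_b\binom{d_b}{r}\leq m\,2^r\binom Nr.
\]
Let $p_b=\max\{d_b-m,0\}/N$, and note that $p_b^r\leq\binom{d_b}{r}/\binom Nr$.
By Jensen's inequality,
\[
\Pr[Z>u]=\frac1N\sum_bp_b\leq2\left(\frac mN\right)^{1/r}\leq2\exp\left(-\frac{m\ell u^2}{4\eta^2}\right).
\]
The final bound holds trivially for $u>\eta/\sqrt m$, and so it holds for all $u\geq\eta/m$.
Integrating it gives
\begin{equation}\label{eq:moments}
\left(\E Z^{2t}\right)^{1/t}=O\left(\frac{\eta^2}{k^2}+\frac{t\eta^2}{k\ell}\right).
\end{equation}

Put $K=16\max\{k,\log(1/\eta)\}$ and $t=\lceil\ell/K\rceil$.
The columns are at distance at least $1$ from each other and have norm at most $\sqrt{3/2}$.
A volume comparison gives $N\leq4^Q$, and therefore $t\leq Q$.
So $\binom{Q+t-1}{t}\leq(2eQ/t)^t$.
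Since $G_{aa}\geq1/2$, Eqs.~\eqref{eq:welch}, \eqref{eq:removed} and~\eqref{eq:moments} yield
\[
\frac tQ=O\left(\frac{\eta^2}{k^2}+\frac{t\eta^2}{k\ell}+N^{-1/t}\right).
\]
If $t=1$, the last term is $1/N$.
If $t\geq2$, then $t\leq2\ell/K$, and the last term is at most $e^{-K/4}\leq\eta^2/k^2$.
Dividing by $t\geq\ell/K$, we obtain in both cases
\[
\frac1Q=O\left(\frac{\eta^2K}{k^2\ell}+\frac1N\right),
\]
which is the claimed lower bound.
\end{proof}

\end{document}
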